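# Tight Memory Laws for Visual Continuation over Long Horizons

Claude

*Autonomous unpublished manuscript*

## Abstract

A world model that cannot replay its past must carry its candidate scene states through every action it observes. Zhang, Tian, Wang and Song determined the number $S$ of bits that keeps such an archive correctable, and showed that copying, reflecting and resetting coordinates never raise it. We determine the cost of $T$ arbitrary affine actions on a convex state space. Horizon and accuracy separate: $O(S+\log T)$ bits always suffice. If the eigenvalues of action products do not accumulate at $1$, then $\Theta(S)$ bits suffice forever. Otherwise the $\log T$ term is necessary for infinitely many $T$, so no intermediate growth rate occurs. For finitely many actions on a polytope, this classification is decidable and holds at every horizon, and randomization lowers the horizon term to $\Theta(\log\log T)$. For rotations, randomization does not help.

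## 1. Introduction

During a long visual rollout, the camera turns, objects move toward one another, and attributes blend or fade. Each action moves every explanation of the scene that is still in memory. A finite memory rounds these explanations, and repeated rounding produces drift.

Zhang, Tian, Wang and Song [1] avoid drift by giving a geometric code that updates exactly under coordinate assignments. Any number of these actions is free, and their law charges only for expansions. Assignments form a finite monoid, however. A general rotation or an average of two coordinates leaves that monoid, and the exact update fails.

We ask which actions are free over an unbounded horizon, and what the others cost. Absence of expansion is not the answer. Adding the single action $x_2\leftarrow(x_1+x_2)/2$ to the assignments of [1] makes the required memory unbounded, whereas adding $x_1\leftarrow x_1/2$ costs nothing. The difference lies in the eigenvalues of long products.

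Our contributions are:

- We encode an archive under arbitrary affine actions in $O(S+\log T)$ bits, where $S$ is the optimal cost with no actions.
- We prove a dichotomy. A spectral condition gives memory $\Theta(S)$ at all horizons, and its failure forces deterministic memory $\Theta(S+\log T)$ infinitely often.
- For finite action sets on polytopes, we decide the condition and determine both deterministic and randomized memory at every horizon. The two horizon terms differ exponentially.

## 2. Related Work

**Correctable memory.** The model and the static rate $S$ come from [1]. We use their hull code and adapt their readout argument and their static converse. Drift in learned recurrent trackers is studied in [2]. Our lower bounds apply to every encoder.

**Geometric summaries.** Bronshtein [3] determined the entropy of convex bodies. Streaming coresets group points into epochs and store older epochs more cheaply [4, 5], and we borrow that idea. Those algorithms store exact coordinates of stationary points. Here the points move and every bit is charged.

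**Finite abstractions.** Incremental stability suffices for approximating a switched system by a finite one [6]. Chadha, Sistla and Viswanathan [7] give classes of probabilistic automata that regular languages approximate, and show that the property is undecidable for prescribed thresholds. Our criterion can be viewed as an approximate counterpart of the Burnside theorem for matrix semigroups [8]. Our decision procedure follows the leak-finder algorithm of Fijalkow, Gimbert and Oualhadj [9] and uses Simon's factorization forests [10].

**Counting.** Deterministic approximate counting needs logarithmic space [11], and randomized counting has a doubly logarithmic dependence on the failure probability [12]. We use Wang's potential argument [11]. The main new step in our converse finds a counter, implemented by short words, inside every action set that fails the spectral condition.

## 3. The Continuation Problem under Affine Actions

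### 3.1 Archives, actions and correction

Let $X\subset\mathbb R^d$, $d\ge2$, be compact and convex with nonempty interior. Let $\mathcal A$ be any set of affine maps $X\to X$ that contains the identity. Step $t\le T$ supplies an action $A_t\in\mathcal A$ and a finite, possibly empty, set $O_t\subset X$. The archive is

$$V_0=\varnothing,\qquad V_t=A_t(V_{t-1})\cup O_t .$$

The number of candidates is unrestricted.

A query consists of a closed correction $C\subseteq X$ and finitely many renderers $G_j$ with pixel values in $[0,1]$. Each pixel has gradient norm at most $J$, and its gradient is $(s-1)$-Hölder with constant $M$, where $1<s\le2$. Using the root-mean-square image norm, put

$$\mathcal L(U,x)=\max_{u\in U}\max_j\|G_j(u)-G_j(x)\|^2,\qquad r_C^2=\min_{y\in C}\mathcal L(V_t\cap C,y).$$

The query is *admissible* if $V_t\cap C\neq\varnothing$, $r_C\le\sigma$, and $C$ is $\gamma$-stable. Stability means that any point of $X$ closer than $\gamma$ to a candidate has the same membership in $C$ as that candidate. An answer $x\in C$ is *correct* if $\mathcal L(V_t\cap C,x)\le r_C^2+\delta$.

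### 3.2 What counts as memory

Only a packet of $B$ bits survives between steps. An update sees the packet, the clock and $(A_t,O_t)$. A readout sees the packet, the clock and the query. Temporary workspace is free.

Let $B^{\rm det}(T)$ be the least $B$ for which all admissible queries at all times are answered correctly. Define $B^{\rm rand}(T)$ by requiring this event to have probability at least $2/3$ on each fixed input. This guarantee concerns the whole rollout, whereas [1] bounds the expected excess of one query. Our upper bounds satisfy both definitions. Our lower bounds use the whole-rollout definition and allow public coins.

Put $q=\delta/\sigma$. Throughout, $T\ge4$, and we work in the regime of the dense law of [1]:

$$\sigma\le c,\qquad \delta\le c\sigma^2,\qquad \gamma\le c\min\{\sigma,q^{1/s}\}.$$

Write

$$\epsilon=\min\{\gamma,q\},\qquad S=\gamma^{-d}(\gamma/\epsilon)^{(d-1)/2},$$

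and note that $\gamma^2\le\epsilon\le\gamma$. Small constants $c$ and implied constants may depend on $X,\mathcal A,s,J,M$, but never on $T,\sigma,\delta,\gamma$.

For a word $w$ over $\mathcal A$, let $A_w$ be its product, $L_w$ the linear part, and $\widetilde A_w$ the $(d+1)\times(d+1)$ homogeneous matrix. Every $L_w$ is nonexpanding in the norm $|\cdot|_X$ with unit ball $X-X$. All these matrices have Euclidean operator norm at most some $K=K(X)\ge1$.

## 4. Memory Needed for Long Horizons

### 4.1 Memory laws for affine actions

Define

$$g_n=\inf\Bigl(\{1\}\cup\{|1-\lambda|:\lambda\ne1\text{ is an eigenvalue of }L_w,\ |w|\le n\}\Bigr).$$

We say that $\mathcal A$ has a **gap** if $\inf_n g_n>0$.

**Theorem 1 (Horizon dichotomy).** *For every $X$ and $\mathcal A$:*

*(a) $S\lesssim B^{\rm rand}(T)\le B^{\rm det}(T)\lesssim S+\log T$.*

*(b) If $\mathcal A$ has a gap, then $B^{\rm det}(T)\asymp B^{\rm rand}(T)\asymp S$. One deterministic encoder, using no clock, works for all $T$.*

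*(c) If $\mathcal A$ has no gap, then $B^{\rm det}(T)\asymp S+\log T$ for all $T$ in an infinite set that does not depend on $\sigma,\delta,\gamma$.*

**Theorem 2 (Polytopes).** *Let $X$ be a polytope and let $\mathcal A$ be finite.*

*(a) If $\mathcal A$ has no gap, then for every $T$,*

$$B^{\rm det}(T)\asymp S+\log T,\qquad B^{\rm rand}(T)\asymp S+\log\log T .$$

*(b) Whether $\mathcal A$ has a gap depends only on which vertices each action sends into which facets. It is decidable when the data are rational.*

**Theorem 3 (Rotations).** *If some $L_w$ has an eigenvalue of modulus one that is not a root of unity, then $B^{\rm rand}(T)\asymp S+\log T$ for infinitely many $T$. For all rotations of a ball, this holds for every $T$.*

**Why halving is free and averaging is not.** Take $X=[0,1]^d$ with the coordinate assignments of [1]. If we add $x_1\leftarrow x_1/2$, every linear part has at most one nonzero entry per row, of the form $\pm2^{-k}$. Each nonzero eigenvalue then satisfies $\lambda^p=\pm2^{-k}$ for some $p\le d$ and $k\ge0$, so there is a gap. This monoid is neither finite nor contracting.

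Suppose we instead add $x_2\leftarrow(x_1+x_2)/2$. Reset $x_2$ to zero, average $k$ times, and copy $x_2$ into $x_1$. This product has eigenvalue $1-2^{-k}$, so Theorem 2(a) applies.

### 4.2 A code that outlasts the actions

**Rank hierarchy.** While a product of actions preserves most of its volume, new candidates can be pulled back into a fixed coordinate frame. After repeated volume losses, the product has nearly lost a dimension, and older candidates move to a lower level. There are only $d$ levels. The rounding errors along the life of a candidate can therefore be made summable.

**Loop closure.** The remaining task is to estimate a constant number of running products. Extra precision does this in $O(\log T)$ bits. Under a gap, a product that nearly fixes a subspace must exactly fix one of the same dimension. Returning near a stored landmark then lets the encoder discard the error accumulated since that landmark.

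### 4.3 Why no rate lies in between

A word with an eigenvalue at distance $\kappa$ from $1$ acts as a counter with about $1/\kappa$ values. The word might be extremely long, in which case this says little about dependence on $T$. Loop closure also lets us shorten it to length $\kappa^{-O(1)}$, which yields $\Omega(\log T)$ bits. On polytopes, a determinant comparison supplies such words at every scale.

## 5. Conclusion

For affine actions, accuracy and horizon contribute additively to memory, and the eigenvalues of action products determine whether the horizon contributes at all. The results concern stored bits in fixed dimension and do not bound update time. They do not cover nonlinear actions, including the clipped expansions of [1].

---

# Supplementary Material

Section A tracks long matrix products. Section B transports archives and proves all upper bounds. Section C completes Theorems 1 and 3. Section D completes Theorem 2.

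## A. Tracking Long Products

Let $\mathcal M$ be the monoid of the matrices $L_w$, with $D=d$, or of the matrices $\widetilde A_w$, with $D=d+1$. A *frame* is a $D\times r$ matrix with orthonormal columns. We write $\operatorname{sv}_r$ for the $r$th largest singular value.

### A.1 Near returns are exact

**Lemma A.1.** *Let $0<\kappa\le1$, and let $L\in\mathcal M$ have no eigenvalue with $0<|1-\lambda|<\kappa$. Suppose that*

$$\|(L-I)v\|<\kappa^D(1+K)^{-D}\|v\|$$

*for all nonzero $v$ in an $r$-dimensional subspace. Suppose also that frames $Y,E$ with $r$ columns satisfy $\|L-YY^\top L\|\le\eta$ and $\|L-LEE^\top\|\le\eta$, where $\eta\le c$. Then $E^\top Y$ is invertible and*

$$L=Y(E^\top Y)^{-1}E^\top+O(\eta).$$

*The constants depend only on $K$ and $D$.*

*Proof.* Since $L$ is power-bounded, $\mathbb R^D=\ker(I-L)\oplus\operatorname{ran}(I-L)$. On the second summand, $I-L$ has norm at most $1+K$ and determinant of modulus at least $\kappa^D$. Its least singular value there is at least $\kappa^D(1+K)^{-D}$. The given subspace therefore meets this summand trivially, and $\dim\ker(I-L)\ge r$.

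Choose a frame $W$ with $r$ columns and $LW=W$. With $Q=Y^\top LE$, we have $L=YQE^\top+O(\eta)$. With $R=Y^\top W$, we have $W=YR+O(\eta)$, so $R^\top R=I+O(\eta)$. Moreover,

$$R=Y^\top LW=QE^\top YR+O(\eta).$$

Thus $QE^\top Y=I+O(\eta)$. Since $Q$ is bounded, $(E^\top Y)^{-1}=Q+O(\eta)$. ∎

### A.2 The rank hierarchy

Fix a small $\eta$ and put $\ell=\lceil D\log_2(1/\eta)\rceil$. Stored matrices are rounded to precision $\eta^D$, preserving any required rank bound or column space. Each costs $O(\log(1/\eta))$ bits.

Level $r\in\{D,\dots,0\}$ receives the action stream as consecutive *blocks*. A block with product $P_i$ arrives with an estimate $\widehat P_i$ of rank at most $r$ and error at most $\eta_r$. At level $D$, blocks are single actions and $\eta_D=\eta$. Frames $Y_i,E_i$ with $r$ columns are fixed functions of $\widehat P_i$, and their spans contain its column and row spaces, respectively. At level $D$ both are $I$. Write $P_{j,i}=P_i\cdots P_{j+1}$.

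**Epochs and rounds.** Each level $r\ge1$ works in *rounds*. Number the blocks of a round from $1$. Its first *epoch* starts at index $a=1$. In an epoch starting at $a$, put $\Theta_a=I$. For $i>a$, we need an $r\times r$ *transfer* $\Theta_i$ satisfying

$$\|P_{a,i}Y_a-Y_i\Theta_i\|=O(\eta_r).\tag{A.1}$$

Section A.3 supplies these transfers. The epoch ends at the first $b$ with $|\det\Theta_b|<1/2$, and the next epoch starts at $b$. Before the epoch ends, both $\Theta_i$ and $\Theta_i^{-1}$ have bounded norm. A round ends after $\ell$ epochs.

**Lowering the rank.** Estimate the product $P_{0,i}$ of the current round by

$$R_1=\widehat P_1,\qquad R_i=Y_i\Theta_iY_a^\top R_a .$$

The columns of $R_a$ lie in the span of $Y_a$, so before rounding,

$$P_{0,i}-R_i=P_{a,i}(P_{0,a}-R_a)+(P_{a,i}Y_a-Y_i\Theta_i)Y_a^\top R_a .$$

Unroll this identity over the epochs. Each new error is multiplied by one true product, of norm at most $K$. By induction, $R_i$ stays bounded and has error $O(\ell\eta_r)$.

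Each completed epoch at least halves the product of the $r$ largest singular values of $R$, up to an additive rounding error $O(\eta^D)$. At the end of the round that product is $O(\eta^D)$, so $\operatorname{sv}_r(R)=O(\eta)$. Truncate $R$ to rank $r-1$ and send the whole round to level $r-1$ as one block. We may therefore take $\eta_{r-1}=O(\ell\eta_r)$, and $\eta_0=O(\ell^D\eta)$.

**Reading products.** The actions since the last block received by level $r$ consist of the unfinished rounds at levels $r+1,\dots,D$, in that order. Multiplying their estimates gives the product of these actions within $O(\eta_0)$. An empty round contributes $I$.

The product of the entire stream is obtained in the same way, using all levels. If level $0$ has ever received a block, the entire product is instead estimated by zero. Apart from the transfers, the hierarchy stores $O(\log(1/\eta))$ bits.

### A.3 Three ways to obtain the transfers

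**Proposition A.2.** *Transfers satisfying (A.1) can be maintained with $O(\log(1/\eta))$ bits, plus:*

*(i) $O(\log T)$ bits, always;*

*(ii) $O(\log\log(T/p))$ bits with total failure probability $p\le1/3$, if $X$ is a polytope;*

*(iii) no further bits, if $\mathcal A$ has a gap.*

*Proof.* We have $\|(I-Y_iY_i^\top)P_{a,i}\|\le K\eta_r$. Hence any $O(\eta)$-estimate $\widehat P$ of $P_{a,i}$ gives a valid transfer $Y_i^\top\widehat PY_a$.

(i) From the start of the epoch, multiply the incoming actions and round to precision $\eta/T$ after each one. Each rounding error is subsequently multiplied by a true product. The total error is $O(\eta)$.

(ii) For each action $A$ and vertex $v$, fix a distribution on the vertices with mean $Av$. At the start of an epoch, place $k$ particles at each vertex and move them independently according to these distributions. Store only the number of particles for each pair of initial and current vertices. This costs $O(\log k)$ bits.

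The mean position of a particle started at $v$ is the true image of $v$. Conditional on the past at the start of the epoch, Hoeffding's inequality gives error $O(\eta)$ at any fixed later time, except with probability $O(e^{-ck\eta^2})$. There are $O(T^2)$ pairs of starting and later times, so $k=O(\eta^{-2}\log(T/p))$ suffices. If a failure would cause the encoder to exceed its memory bound, it aborts.

(iii) Let $\kappa=\inf_ng_n$, and choose a constant $\rho$ that is small in terms of $\kappa,K,D$. We maintain $\widehat Z_i=Y_i\Theta_i$ as an estimate of $Z_i=P_{a,i}Y_a$.

Certain indices $j$ of the epoch are *landmarks*. For each, store $\widehat Z_j$ and, once it arrives, $\widehat P_{j+1}$. Initially the only landmark is $a$, with $\widehat Z_a=Y_a$. On block $i$, compute $Z'=\widehat P_i\widehat Z_{i-1}$.

- If $Z'$ is farther than $\rho$ from every stored $\widehat Z_j$, set $\widehat Z_i=Z'$. Make $i$ a landmark unless the epoch ends.
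- Otherwise choose a landmark $j$ with $\|Z'-\widehat Z_j\|\le\rho$, and set

$$\widehat Z_i=Y_i(E_{j+1}^\top Y_i)^{-1}E_{j+1}^\top\widehat Z_j .$$

We bound the errors by induction on $i$, assuming that earlier errors are much smaller than $\rho$. The landmarks are then bounded and $\rho/2$-separated, so their number is at most a constant $k_0$.

In the second case, $L=P_{j,i}$ satisfies $\|(L-I)\widehat Z_j\|\le2\rho$. The least singular value of $\widehat Z_j$ is bounded below independently of $\rho$, because the epoch did not end at $j$. Lemma A.1 therefore applies to the column space of $\widehat Z_j$, with frames $Y_i,E_{j+1}$ and error $K\eta_r$. It gives

$$\|\widehat Z_i-Z_i\|\le K\|\widehat Z_j-Z_j\|+O(\eta_r).$$

This bound does not depend on $i-j$.

Suppose the existing landmarks have error at most $e$. The current estimate then has error at most $Ke+O(\eta_r)$, and a new landmark has error at most $K^2e+O(\eta_r)$. At most $k_0$ landmarks are created in an epoch, so all errors are $O(\eta_r)$. For small $\eta$, this closes the induction. ∎

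## B. Finite Archives under Affine Actions

### B.1 A distance that controls correction

For nonempty finite sets, let $\Delta(U,V)$ be the infimum of those $t$ with the following property: every $u\in U$ lies within $t\epsilon$ of

$$\operatorname{conv}\{v\in V:|v-u|_X\le t\gamma\},$$

and the same holds with $U$ and $V$ exchanged. Distances here use $|\cdot|_X$. The definition gives four properties.

1. $\Delta$ satisfies the triangle inequality, by composing convex combinations.
2. $\Delta(U\cup U',V\cup V')\le\max\{\Delta(U,V),\Delta(U',V')\}$.
3. Translations, actions and their linear parts do not increase $\Delta$.
4. Hausdorff distance lies between $\epsilon\Delta$ and $\gamma\Delta$ when the sets are singletons. In general, $d_H/\gamma\le\Delta\le d_H/\epsilon$.

**Lemma B.1 (Readout).** *A set $\widehat V\subset X$ with $\Delta(\widehat V,V_t)\le c$ suffices to answer every admissible query.*

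*Proof.* Each point of either set is closer than $\gamma$ to the points in its approximating combination. Stability gives all of them the same membership in $C$. The same combinations therefore relate $\widehat V\cap C$ and $V_t\cap C$.

If $u$ is approximated by $\sum_i\alpha_iv_i$, Taylor's formula gives, for every pixel $f$,

$$\Bigl|f(u)-\sum_i\alpha_if(v_i)\Bigr|\le J\Bigl\|u-\sum_i\alpha_iv_i\Bigr\|+\frac Ms\max_i\|v_i-u\|^s\le q/8 .$$

The weights are common to all pixels and frames. By convexity of the image norm, $\sqrt{\mathcal L(\widehat V\cap C,x)}$ and $\sqrt{\mathcal L(V_t\cap C,x)}$ differ by at most $q/8$ for every $x$. A minimizer of the former over $C$ has true loss at most $(r_C+q/4)^2\le r_C^2+\delta$. ∎

### B.2 The static code

We use Lemma B.1 of [1]. For $0<\xi\le R$, it gives an insertion-updatable code of $O((R/\xi)^{(d-1)/2})$ bits for a finite subset of a ball of radius $R$. The code decodes to a convex body within Hausdorff distance $\xi$ of the convex hull.

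**Lemma B.2.** *For $0<\tau\le1$, a finite set $U$ in a fixed ball has an insertion-updatable code that decodes to a finite set $\widehat U$ with $\Delta(U,\widehat U)\le\tau$. It uses $O(\tau^{-d}S)$ bits. If $U$ lies in a slab of width $\theta\ge\gamma$, it uses $O(\tau^{-d}\sqrt\theta\,S)$ bits.*

*Proof.* Divide the ball into $N\asymp(\tau\gamma)^{-d}$ grid cells of diameter $c\tau\gamma$. Store the set of occupied cells. In each, store the hull code with error $c\tau\epsilon$. Decode a fine finite net of each resulting body. This gives the bound on $\Delta$, at a cost of $O((\gamma/\epsilon)^{(d-1)/2})$ bits per occupied cell.

A slab of width $\theta\in[\gamma,1]$ meets $O(\theta N)$ cells. Naming the occupied cells then costs $O(N\theta\log(2/\theta))=O(N\sqrt\theta)$ bits. ∎

We call $\tau$ the *accuracy* of the code.

### B.3 Transport through the hierarchy

Set $\eta=\epsilon^2$. Then $\ell=O(\log(1/\gamma))$, and $\eta_0/\epsilon$ is as small as we wish. One hierarchy, with $D=d+1$, tracks the trajectory $z_t$ of a fixed point $z_0\in X$ within $O(\eta_0)$. Subtract its estimate from each inserted candidate. It remains to encode $V_t-z_t$, which evolves under the linear parts. For this we use a second hierarchy, with $D=d$.

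Each block $i$ arriving at level $r$ now carries a possibly empty *batch* of points in the span of $Y_i$. The batch represents candidates at the end of that block. At level $d$, it consists of the newly inserted candidates.

Fix a small constant $\tau$ and put $\tau_j=\tau/(j+1)^2$. Each level $r\ge1$ stores:

- a code of accuracy $\tau_j$ for each *age* $0\le j\le\ell$, expressed at the start $a$ of the current epoch;
- a *frozen* code of accuracy $\tau$, expressed at the start of the round and holding all batches of the previous round.

**Updates.**

1. While the epoch continues, insert $Y_a\Theta_i^{-1}Y_i^\top z$ into the age-zero code for each point $z$ of batch $i$.
2. When the epoch ends at $b$, decode each code of age $j$, apply $Y_b\Theta_bY_a^\top$, and encode the result as the code of age $j+1$. Start a new age-zero code with batch $b$.
3. If the round also ends, decode the frozen code and apply the rank-$(r-1)$ estimate of the round. Send the result to level $r-1$ as the batch of the new block. Then decode all aged codes, encode their union as the new frozen code, and clear them.

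Every nonempty batch at level $0$ is $\{0\}$. That level records whether it has received one.

**Error.** Each code represents a set of true candidates. Measure its error by carrying the decoded set to the present with the true actions and taking its $\Delta$-distance to those candidates. By property 3, the passage of time does not increase this error. By property 2, unions take the maximum of errors.

In step 1, (A.1) shows that the true product carries the pulled-back point to $z+O(\eta_r)$. Insertions therefore add $O(\eta_r/\epsilon)$ to the batch error, and decoding adds at most $\tau$, however many insertions occur.

The set encoded at age $j$ lies in the span of $Y_a$, so its decoded points lie within $O(\tau_j\epsilon)$ of that span. By (A.1), the map in step 2 differs from the true product on these points by $O(\tau_j\epsilon+\eta_r)$. Including re-encoding, step 2 adds $O(\tau_j+\eta_r/\epsilon)$.

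A candidate passes through each age at most once per level, and through each part of step 3 at most once per level. Since $\sum_j\tau_j=O(\tau)$, the total error over all levels is

$$O(\tau+\eta_0/\epsilon).$$

Inductively this is less than $1$. Every encoded set thus lies in a fixed ball; for step 1 we also use the bound on $\Theta_i^{-1}$.

**Bits.** The frozen codes cost $O(S)$. At a level $r<d$, each aged set lies in a hyperplane. Lemma B.2, with $\theta=\gamma$, bounds their total cost by $O(\ell^{2d+1}\sqrt\gamma\,S)=O(S)$.

At level $d$, the true product of each completed epoch has determinant of modulus at most $2/3$. Candidates of age $j\ge1$ have passed through at least $j-1$ complete epochs. Their combined product has least singular value at most $(2/3)^{(j-1)/d}$. The encoded set consequently lies in a slab of width $O((2/3)^{j/d}+\gamma)$. The total cost is

$$O(S)\sum_{j=0}^{\ell}(j+1)^{2d}\bigl((2/3)^{j/(2d)}+\sqrt\gamma\bigr)=O(S).$$

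**Readout.** At each level, let $i$ be the last block received. Apply $Y_i\Theta_iY_a^\top$ to the decoded aged codes, and apply the estimate of the unfinished round to the decoded frozen code. Then apply the estimate of the product since block $i$. Take the union over all levels and add the estimate of $z_t$.

These operations add error $O(\tau+\eta_0/\epsilon)$. Each resulting point is within $O(\tau\epsilon+\eta_0)$ of $\operatorname{conv}V_t\subseteq X$. Moving it to the nearest point of $X$ adds error of the same order. For small $\tau$, Lemma B.1 applies.

Since $\log(1/\eta)=O(S)$, Proposition A.2 gives the upper bounds in Theorems 1–3. Taking $p=\delta/2$ and running with target $\delta/2$ also gives expected excess at most $\delta$, at the same rates.

## C. Information Required by Long Horizons

### C.1 The static term

We adapt the converse of [1] to a general $X$. Choose disjoint closed balls $D_0,D_1\subset X$, and let $o$ be the centre of $D_0$. Choose smooth functions $\psi,\chi$ with values in $[0,1]$, supported in $D_0,D_1$ respectively, such that $\psi(o)=1$ and $\chi=1$ on a smaller ball.

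Inside that smaller ball, place $\asymp\gamma^{-d}$ balls $B(z,\gamma)$ whose centres are at least $5\gamma$ apart. Insert $o$ and an arbitrary finite set $U_z\subset B(z,\gamma)$ for each $z$. For a unit vector $v$, query

$$C=D_0\cup B(z,2\gamma),\qquad G(x)=\tfrac12+\sigma\psi(x)-c_1\chi(x)\,v\cdot(x-z),$$

where $c_1$ is a small constant. The correction is stable and retains exactly $\{o\}\cup U_z$.

If $U_z\neq\varnothing$, the surviving intensities have maximum $\frac12+\sigma$ and minimum $\frac12-c_1\max_{u\in U_z}v\cdot(u-z)$. Their midpoint $\mu$ is attained on $D_0$, and $\sigma/4\le r_C\le\sigma$. An output intensity $y$ has excess at least $\sigma|y-\mu|/2$. A correct answer thus determines the support function of $U_z$ in direction $v$ within $O(q)$. If $U_z=\varnothing$, a correct intensity is within $\sqrt\delta$ of $\frac12+\sigma$, which distinguishes this case.

A correct packet therefore determines which sets $U_z$ are empty, and determines every nonempty hull within Hausdorff distance $O(q)$. For any fixed $k$ and sufficiently large $\gamma/q$, a ball of radius $\gamma$ contains $2^{\Omega((\gamma/q)^{(d-1)/2})}$ polytopes at pairwise Hausdorff distance at least $kq$ [3]. When $\gamma/q$ is bounded, use the two choices empty and nonempty.

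In both cases we obtain $2^{\Omega(S)}$ archives, no two of which share a correct packet. Some fixing of the coins is correct on two thirds of them. Hence $B^{\rm rand}\gtrsim S$, which completes Theorem 1(a,b).

### C.2 An eigenvalue near one forces a counter

Let $\lambda\ne1$ be an eigenvalue of $L_w$. Adding a suitable constant to a left eigenvector gives a complex affine function $\phi$ with $\phi\circ A_w=\lambda\phi$. Normalize it so that $\max_X|\phi|=\phi(x_0)=1$ for some $x_0\in X$. Its Lipschitz constant is bounded in terms of $X$.

Suppose one candidate has $|\phi|\ge0.9$ and all others have $|\phi|\le1/4$. Then the query

$$C=\{x\in X:|\phi(x)|\ge\tfrac12\},\qquad G=(\tfrac12+c_1\operatorname{Re}\phi,\ \tfrac12+c_1\operatorname{Im}\phi)\tag{C.1}$$

is admissible, with $r_C=0$. A correct answer determines $\phi$ at the survivor within $O(\sqrt\delta)<10^{-3}$.

Assume that $\kappa=|1-\lambda|$ is small, and put $n=\lfloor1/(40\kappa)\rfloor$. A *trial* inserts $x_0$, runs $4n$ stages, and asks (C.1). Each stage applies either $w$ or $|w|$ identities.

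**Lemma C.1.** *Suppose all earlier candidates have $|\phi|\le1/4$. From any starting packet, a deterministic encoder with at most $n/2$ packet values fails on some trial.*

*Proof.* We use the potential argument of Wang [11]. The *count* of an input is its number of $w$-stages. Let $f_i(k)$ be the largest count of an $i$-stage input that shares its packet with some $i$-stage input of count at most $k$. Appending the same stage to both inputs gives

$$f_{i+1}(k)\ge f_i(k),\qquad f_{i+1}(k)\ge f_i(k-1)+1 .$$

The function $f_i$ is nondecreasing and takes at most $n/2$ values. Thus $f_i(k)=f_i(k-1)$ for at least $n/2$ indices $k\in\{1,\dots,n\}$. The sum $\sum_{k=1}^nf_i(k)$ grows by at least $n/2$ per stage, so $f_{4n}(n)\ge2n$.

Two trials with counts $k\le n$ and $2n\le k'\le4n$ therefore end in the same packet. For $j\le4n$ we have $|\lambda^j-1|\le j\kappa\le1/10$, and so

$$|\lambda^{k'}-\lambda^k|=\kappa\Bigl|\sum_{j=k}^{k'-1}\lambda^j\Bigr|\ge0.9\,\kappa n>1/50 .$$

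One answer to (C.1) cannot be correct for both. ∎

In particular,

$$B^{\rm det}(T)\ge\log_2(1/\kappa)-O(1)\qquad\text{whenever }T\ge|w|/\kappa.\tag{C.2}$$

### C.3 The counter can be made short

**Lemma C.2 (Shortening).** *There is $\beta=\beta(X)$ with the following property. Suppose $g_n\ge\kappa$ and $0<\xi\le c\kappa$. If $|w|\le n$ and $\|L_w\|\ge\xi$, then some word $w'$ of length at most $\xi^{-\beta}$ satisfies $\|L_w-L_{w'}\|\le\xi$.*

*Proof.* We prove the statement under the hypothesis $\operatorname{sv}_r(L_w)\ge\xi$, by downward induction on $r$. For $r=d+1$ it is vacuous, with the convention $\operatorname{sv}_{d+1}=0$. The case $r=1$ is the lemma.

Put $\rho=\xi^{d+3}$. Partition the ball of matrices of norm at most $K$ into $N=\rho^{-O(1)}$ cells of diameter at most $\rho$. Put $\eta=\xi\rho/N^2$. Cut $w$ greedily into shortest nonempty blocks $P_i$ with $\operatorname{sv}_{r+1}(P_i)<\eta$, followed by a remainder. Obtain frames $Y_i,E_i$ from the rank-$r$ truncation of $P_i$. Every prefix product $P_{0,i}$ has $\operatorname{sv}_r\ge\xi/K$.

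*Finding loops.* Call blocks $j+1,\dots,i$ a *loop* if $P_{0,j}$ and $P_{0,i}$ lie in the same cell. After the first block, jump to the last prefix in the current cell, take one further block, and repeat. No cell is used twice. This divides the block sequence into at most $N$ loops and $N$ single blocks.

For a loop with product $L$, we have $\|(L-I)P_{0,j}\|\le\rho$. Let $U$ be the span of the top $r$ left singular vectors of $P_{0,j}$. Then

$$\|(L-I)v\|\le K\xi^{d+2}\|v\|\qquad(v\in U).$$

By Lemma A.1, $L$ is within $O(\eta)$ of the projection $\Pi=Y_i(E_{j+1}^\top Y_i)^{-1}E_{j+1}^\top$. This projection depends only on the first and last blocks of the loop.

*Shortening a loop.* If the loop has more than $N+1$ blocks, two of its proper nonempty prefix products lie in the same cell. Delete the blocks between them. This preserves the first and last blocks and changes the product by at most $K\rho$.

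The new product still moves each $v\in U$ by $O(\xi^{d+2})\|v\|$, and it comes from a word of length at most $n$. Lemma A.1 applies again and places it within $O(\eta)$ of the same $\Pi$, with the same constant. The error therefore does not accumulate over deletions. Repeat until the loop has at most $N+1$ blocks.

*Shortening the blocks.* At most $N(N+2)$ blocks remain, and the total error so far is $O(N\eta)$. Each block without its last letter is either empty or has $\operatorname{sv}_{r+1}\ge\eta$. The same holds for the remainder. Apply the induction hypothesis to these words, with accuracy $\eta$.

Every replacement occurs between true products, so the total error is $O(N^2\eta)\le\xi$. The final length is $N^2\eta^{-O(1)}=\xi^{-O(1)}$. ∎

**Corollary C.3.** *If $0<g_n\le c$, some word of length $g_n^{-O(1)}$ has an eigenvalue $\lambda'$ with $g_n/2\le|1-\lambda'|\le3g_n$.*

*Proof.* Choose a word of length at most $n$ with an eigenvalue $\lambda$ satisfying $g_n\le|1-\lambda|\le2g_n$. Shorten it with $\xi=cg_n^d$. Then $|\det(\lambda I-L_{w'})|=O(\xi)\le(g_n/2)^d$, so $L_{w'}$ has an eigenvalue within $g_n/2$ of $\lambda$. ∎

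**Proof of Theorem 1(c).** If $g_n=0$ for some $n$, words of bounded length have eigenvalues other than $1$ arbitrarily near $1$. Otherwise $g_n$ decreases to zero and Corollary C.3 applies. In both cases there are arbitrarily small $\kappa$ realized by words of length $\kappa^{-O(1)}$. Equation (C.2) gives $B^{\rm det}(T)\gtrsim\log T$ at horizons $T=\kappa^{-O(1)}$. Combine this with part (a). ∎

The restriction to infinitely many horizons cannot be removed. Let $\mathcal A$ consist of the identity and one rotation by $2\pi\alpha$, where $\alpha$ is a Liouville number. If $\alpha$ is within $\eta/T$ of a fraction with denominator $k$, counting modulo $k$ supplies the transfers. Memory is then $O(S+\log k)$, and $\log T/\log k$ can be arbitrarily large.

### C.4 Rotations defeat randomization

Suppose $\lambda=e^{i\theta}$ is an eigenvalue of $L_w$, with $|\theta|$ small and nonzero. Put $n=\lfloor2\pi/|\theta|\rfloor$. Insert $x_0$. In each stage apply $w^k$, padded to length $n|w|$, for an independent uniform $k\in\{0,\dots,n-1\}$.

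Fix the coins of an encoder with at most $n/2$ packet values. After stage $j$, let $p_j$ be its packet, let $\zeta_j$ be the value of $\phi$ at the candidate, and put $\mu_j=\mathbb E[\zeta_j\mid p_j]$. Let $u(p_{j+1})$ be the phase of $\mu_{j+1}$. Since $p_{j+1}$ is a function of $(p_j,k)$,

$$\mathbb E|\mu_{j+1}|=\mathbb E\operatorname{Re}\bigl(\overline{u(p_{j+1})}\,\lambda^k\mu_j\bigr).$$

The $n$ phases $\lambda^k$ are $|\theta|$-separated, and $u$ takes at most $n/2$ values. Given $p_j$, at least half of the choices of $k$ therefore put $\lambda^k\mu_j$ at angle at least $|\theta|/2$ from every value of $u$. Hence

$$\mathbb E|\mu_{j+1}|\le(1-c\theta^2)\,\mathbb E|\mu_j| .$$

After $O(\theta^{-2})$ stages, $\mathbb E|\mu_j|<0.1$. An answer $\widehat x$ to (C.1) that is correct with probability $2/3$ would give

$$\mathbb E|\mu_j|\ge\mathbb E\operatorname{Re}\bigl(\overline{\phi(\widehat x)}\,\zeta_j\bigr)\ge\tfrac23\cdot0.99-\tfrac13>0.3 .$$

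Thus $B^{\rm rand}\ge\log_2(1/|\theta|)-O(1)$ at horizon $O(|w||\theta|^{-3})$.

If an eigenvalue of modulus one is not a root of unity, Dirichlet's theorem gives infinitely many exponents $p$ for which its $p$th power has angle $0<|\theta|\le2\pi/p$. The corresponding words have length $O(1/|\theta|)$. When all rotations are available, take $|w|=1$ and $\theta=T^{-1/4}$. Together with Theorem 1(a), this proves Theorem 3. ∎

## D. Actions on Polytopes

Let $X$ have $m$ vertices $v$ and facet inequalities $f\ge0$. In this section a *map* is an affine self-map of $X$. Its *support* is

$$[A]=\{(f,v):f(Av)>0\}.$$

For $0<\alpha<1$, write $A\succeq_\alpha A'$ if $A=\alpha A'+(1-\alpha)A''$ for some map $A''$. Equivalently, $f(Av)\ge\alpha f(A'v)$ for all $f,v$. This holds for some $\alpha$ exactly when $[A']\subseteq[A]$.

The relation is preserved by composing on either side, and its constants multiply under chaining. Hence $[AA']$ depends only on $[A]$ and $[A']$, monotonically. Supports form a finite monoid.

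Writing each $Av$ as a convex combination of vertices gives a stochastic $m\times m$ matrix, which we call a *lift* of $A$. The surjection $e_v\mapsto(v,1)$ intertwines the lift with $\widetilde A$. In particular, every eigenvalue of $\widetilde A$ is an eigenvalue of the lift.

### D.1 Comparing determinants

Put

$$\operatorname{fix}(A)=\dim\ker(I-\widetilde A),\qquad \operatorname{pd}(A)=\prod_{\lambda\ne1}|1-\lambda|,$$

where the product runs over the eigenvalues of $\widetilde A$ with multiplicity.

**Lemma D.1.** *If $A\succeq_\alpha A'$, then $\operatorname{fix}(A)\le\operatorname{fix}(A')$. If equality holds, then $\operatorname{pd}(A)\ge(c\alpha)^{d+1}\operatorname{pd}(A')$.*

*Proof.* Let $Q',Q''$ be lifts of $A',A''$, and fix $t>0$. The polynomial

$$p(z)=\det\bigl((1+z)(1+t)I-\widetilde A'-z\widetilde A''\bigr)$$

divides

$$\widehat p(z)=\det\bigl((1+z)tI+(I-Q')+z(I-Q'')\bigr),$$

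because its matrix is a quotient of the matrix defining $\widehat p$.

The matrix–forest theorem [13] says that $\det(yI+\Lambda)$, for a weighted directed Laplacian $\Lambda$, is a polynomial with nonnegative coefficients in $y$ and the edge weights. Thus $\widehat p$ has nonnegative coefficients, degree at most $m$, and $\widehat p(0)>0$. It has no zero with $|\arg z|<\pi/m$, since its terms there lie in a common open half-plane.

Every root $\zeta$ of $p$ therefore satisfies $|z-\zeta|\ge|\zeta|\sin(\pi/m)$ for all real $z\ge0$. Taking $z=(1-\alpha)/\alpha$ gives

$$\det\bigl((1+t)I-\widetilde A\bigr)\ge\bigl(\alpha\sin(\pi/m)\bigr)^{d+1}\det\bigl((1+t)I-\widetilde A'\bigr).$$

The eigenvalue $1$ is semisimple, so the left side is asymptotic to $\operatorname{pd}(A)\,t^{\operatorname{fix}(A)}$ as $t\to0$. The same holds for $A'$, and both claims follow. ∎

In particular, $\operatorname{fix}$ depends only on the support.

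### D.2 Lower bounds at every horizon

Let $\mathcal A$ be finite with no gap, and put $h_n=\min_{|w|\le n}\operatorname{pd}(A_w)$. Then $g_n^d\le h_n\le2^dg_n$, so $h_n\to0$.

Let $N$ be the number of supports. Any word of length at least $N$ has two prefixes of length at most $N$ with the same support. Replace the longer prefix by the shorter one, obtaining $w'$. There are finitely many such prefixes, so $A_w\succeq_\alpha A_{w'}$ for a uniform $\alpha$, and $[A_w]=[A_{w'}]$. Lemma D.1 gives $h_{n+1}\ge ch_n$ for $n\ge N$.

For small $\tau$, take the first $n$ with $h_n\le\tau$. Then $c\tau\le g_n\le\tau^{1/d}$. Corollary C.3 supplies a word $w$ and an eigenvalue $\lambda$ with

$$|w|\le\tau^{-O(1)},\qquad c\tau\le\kappa=|1-\lambda|\le3\tau^{1/d}.\tag{D.1}$$

**Deterministic memory.** Take $\tau=T^{-c}$. Equation (C.2) gives $B^{\rm det}(T)\gtrsim\log T$ for all large $T$.

**Randomized memory.** Take $\tau=(\log T)^{-1/2}$. Dmitriev and Dynkin [14] proved that every eigenvalue $\lambda\neq1$ of an $m\times m$ stochastic matrix satisfies $|\arg(1-\lambda)|\le\pi/2-\pi/m$. Hence $|\lambda|\le1-c\kappa$, and $O(1/\kappa)$ applications of $w$ bring every candidate to $|\phi|\le1/4$.

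With $n=\lfloor1/(40\kappa)\rfloor$, run $2^{4n+1}$ independent uniform trials from Section C.2, separated by these resets. By (D.1), the total length is $2^{O(\sqrt{\log T})}\le T$ for large $T$.

Fix the coins of an encoder with at most $n/2$ packet values. By Lemma C.1, each trial fails with conditional probability at least $2^{-4n}$. All trials succeed with probability at most $e^{-2}<2/3$. Averaging over the coins gives

$$B^{\rm rand}(T)\ge\log_2(1/\kappa)-O(1)\gtrsim\log\log T .$$

The term $S$ absorbs bounded $T$. Together with Sections B and C.1, this proves Theorem 2(a). ∎

### D.3 Deciding the gap

Let $e$ be an idempotent support and let $[F]=e$. All powers of $F$ have the same value of $\operatorname{fix}$. Eigenvalues of modulus one of a stochastic matrix are roots of unity, so the only such eigenvalue of $\widetilde F$ is $1$. Thus $F^n$ converges to a projection $F^\omega$, of homogeneous rank $\operatorname{fix}(e)$ and with support contained in $e$.

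Suppose maps $\Omega_1,\Omega_2$ are projections of rank $\operatorname{fix}(e)$ with supports contained in $e$. If $Q$ is the identity or has support $e$, then

$$\Omega_2Q\Omega_1=\Omega_2\Omega_1.\tag{D.2}$$

Indeed, each side has rank at most $\operatorname{fix}(e)$ and support contained in $e$. By Lemma D.1, each fixes a space of dimension at least $\operatorname{fix}(e)$. Both are therefore the projection onto the range of $\Omega_2$ along the kernel of $\Omega_1$.

If also $[F']=e$, then (D.2) gives $F'^{\,n+2}\succeq_\alpha F^\omega F'^{\,n}F^\omega=F^\omega$ for a fixed $\alpha$. Passing to the limit and using symmetry shows that $e^\sharp=[F^\omega]$ depends only on $e$.

Following the construction in [9], let $\mathcal K$ be the smallest set of pairs of supports that:

- contains $([A],[A])$ for every $A\in\mathcal A$;
- is closed under componentwise products;
- contains $(e^\sharp,e')$ whenever it contains an idempotent pair $(e,e')$.

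This finite set depends only on the supports of the actions. While constructing it, keep one *representative* for each pair $(e,e')$: a map of support $e$ that is a limit of action products of support $e'$. Products and the operation $F\mapsto F^\omega$ supply these representatives. For rational data, linear algebra computes them exactly.

**Proposition D.2.** *$\mathcal A$ has a gap if and only if $\operatorname{fix}(e)=\operatorname{fix}(e')$ for all $(e,e')\in\mathcal K$.*

*Proof.* If equality fails for some pair, a sequence of products converges to a map with a higher multiplicity of the eigenvalue $1$. Some eigenvalues other than $1$ must converge to $1$, so there is no gap.

Now suppose equality always holds. Apply Simon's theorem [10] to the morphism $w\mapsto[A_w]$. It gives each nonempty word a factorization tree of uniformly bounded height, with letters at the leaves. At a node with more than two children, all children have the same idempotent support.

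We prove by induction on height that the product $A$ at a node satisfies $A\succeq_\alpha F$, where $F$ represents some pair $(e,[A])\in\mathcal K$ and $\alpha$ depends only on the height. This holds at leaves. It passes to nodes with boundedly many children, because there are only finitely many products of boundedly many representatives.

By Ramsey's theorem, there is $N$ such that any $N$ consecutive elements of $\mathcal K$ contain a consecutive run with idempotent product. Consider a node with more than $2N$ children, all of idempotent support $e'$. Choose such a run among its first $N$ children and another among its last $N$ children.

Each run dominates the representative $F_i$ of an idempotent pair $(e_i,e')$, and hence dominates $\Omega_i=F_i^\omega$, with uniform constants. By hypothesis, $\Omega_i$ has rank $\operatorname{fix}(e_i)=\operatorname{fix}(e')$. Its support lies in $e'$. Equation (D.2) gives

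$$A\succeq_\alpha R_2\Omega_2Q\Omega_1R_1=R_2\Omega_2\Omega_1R_1 .$$

Here $Q$ is the product of the children between the two runs. The maps $R_1,R_2$ are products of the representatives of the boundedly many children before the first run and after the second.

The right side has finitely many possible values, and its support $e$ satisfies $(e,e')\in\mathcal K$. It therefore dominates the representative of that pair with a uniform constant. This completes the induction.

At the root, $A_w\succeq_\alpha F$ and $\operatorname{fix}(A_w)=\operatorname{fix}(F)$, for a uniform $\alpha$ and one of finitely many $F$. Lemma D.1 bounds $\operatorname{pd}(A_w)$ away from zero, so $\mathcal A$ has a gap. ∎

This proves Theorem 2(b).

## References

[1] X. Zhang, Y. Tian, H. Wang and Y. Song. Minimal memory for correctable visual continuation. arXiv:2611.25675, 2026.

[2] J. Chung, H. Choi and S. J. Kim. Rethinking state tracking in recurrent models through error control dynamics. arXiv:2605.07755, 2026.

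[3] E. M. Bronshtein. ε-entropy of convex sets and functions. *Siberian Mathematical Journal* 17, 1976.

[4] T. M. Chan. Faster core-set constructions and data-stream algorithms in fixed dimensions. *Computational Geometry* 35, 2006.

[5] P. K. Agarwal and H. Yu. A space-optimal data-stream algorithm for coresets in the plane. *SoCG*, 2007.

[6] A. Girard, G. Pola and P. Tabuada. Approximately bisimilar symbolic models for incrementally stable switched systems. *IEEE Transactions on Automatic Control* 55, 2010.

[7] R. Chadha, A. P. Sistla and M. Viswanathan. Approximating probabilistic automata by regular languages. *CSL*, 2018.

[8] R. McNaughton and Y. Zalcstein. The Burnside problem for semigroups. *Journal of Algebra* 34, 1975.

[9] N. Fijalkow, H. Gimbert and Y. Oualhadj. Deciding the value 1 problem for probabilistic leaktight automata. *LICS*, 2012.

[10] I. Simon. Factorization forests of finite height. *Theoretical Computer Science* 72, 1990.

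[11] Y. Wang. Tight streaming lower bounds for deterministic approximate counting. arXiv:2406.12149, 2024.

[12] J. Nelson and H. Yu. Optimal bounds for approximate counting. *PODS*, 2022.

[13] S. Chaiken. A combinatorial proof of the all minors matrix tree theorem. *SIAM Journal on Algebraic and Discrete Methods* 3, 1982.

[14] N. Dmitriev and E. Dynkin. On characteristic roots of stochastic matrices. *Izvestiya Akademii Nauk SSSR, Seriya Matematicheskaya* 10, 1946.
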